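# THE WORST-CASE RATE OF A NEWTON METHOD WITH LOWER-DIMENSIONAL SUBPROBLEMS FOR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we determine how fast the damped Newton method of Li and Zeng can converge, uniformly in the dimension, when its line search is replaced by the best step sizes in $(0,1]$. We consider linear complementarity problems with $\|I-M\|\le\delta<1$ and measure the error of the best of the first $k$ subproblem solutions, relative to the norm of the solution. If $\delta<\pi/4$, the worst-case error is of order $\tau^k$, where $\tau$ is determined by an elliptic integral. If $\delta\ge\pi/4$, it is of order $k^{-1/2}$. Explicit step sizes attain both orders. For matrices whose norm is at most $\kappa\ge1.87$ times their modulus of strong monotonicity, the worst-case number of subproblems needed for accuracy $\varepsilon$ is within 3 of $\kappa^2/\varepsilon^2$. For nonlinear problems, the order $k^{-1/2}$ occurs even with Jacobians arbitrarily close to the identity.

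*Key words:* Complementarity problem, damped Newton method, lower bound.

## 1. Introduction

Given $F:R^n\to R^n$, consider the complementarity problem

$$x\ge0,\quad F(x)\ge0,\quad x^TF(x)=0. \tag{1.1}$$

When $F$ is continuous and strongly monotone, it has a unique solution $x^*$. Marcotte and Dussault [9] and Taji, Fukushima and Ibaraki [13] combined the linearized Newton method with line searches. Each of their iterations solves a linear complementarity problem of order $n$. Li and Zeng [8] proposed a cheaper subproblem, in which every variable with $F_i(x)>0$ is set to zero. They chose the step size by a penalty function, and stated a global convergence theorem and, under Lipschitz and concavity conditions, a quadratic convergence theorem.

Those theorems concern one fixed problem as $k\to\infty$, and we do not use them. They leave open how many iterations the smaller subproblem costs, and how many could be saved by a better penalty function or line search. We answer these questions for bounds that are independent of $n$. Our lower bounds hold for all step sizes in $(0,1]$, even if they are chosen with knowledge of $x^*$. The dimension of the examples grows with $k$.

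Let $F(x)=Mx+q$ with $\|I-M\|\le\delta<1$. Every strongly monotone affine problem can be scaled to this form. We measure the error by $\|x^k+p^k-x^*\|$, where $p^k$ is the search direction, as in Theorem 3.5 of [8]. We take the best of the first $k$ such errors and divide it by $\|x^*\|$. For $\delta<\pi/4$, the best possible worst-case rate is linear, and its factor is the root $\tau\in(\delta,1)$ of

$$\frac1{2\pi}\int_0^{2\pi}|e^{\mathrm i\omega}-\tau|\,d\omega=\frac{\tau}{\delta}. \tag{1.2}$$

For $\delta\ge\pi/4$, the best possible rate is $k^{-1/2}$. By comparison, the projection iteration $x\mapsto\max\{x-F(x),0\}$ contracts by the factor $\delta$, and the full Newton subproblem gives $x^*$ at once. Affine mappings satisfy all the hypotheses on $F$ made in [8].

The closest results that we know concern other directions. For semismooth Newton methods, Barrios et al. [1] gave norm conditions sufficient for linear convergence, and Ben Gharbia and Gilbert [2] constructed cycles. Dussault, Frappier and Gilbert [5] showed that the Newton-min method with one particular line search may need $n$ iterations. Disser and Mosis [4] gave exponential examples for the Lawson–Hanson method, which frees one variable at a time. Harks [7] proved lower bounds for step size schedules of the Frank–Wolfe method on variational inequalities. We know of no earlier determination of the best rate attainable with the direction of [8].

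Three ideas in the proofs come from elsewhere. The summation in Theorem 3.1 follows the arguments of Blackwell [3] and Novikoff [11]. The weight in Theorem 3.3 is an exponentially weighted Zames–Falb multiplier [6, 14]. Examples in which progress is limited to one coordinate per iteration are familiar from first-order methods [10].

Section 2 describes the algorithm and states the main theorem. Sections 3 and 4 prove the upper and lower bounds. Section 5 gives numerical values and a small example.

## 2. The Problem Class and the Algorithm

Norms are Euclidean, $e_i$ is the $i$-th unit vector, and $v_\pm=\max\{\pm v,0\}$. Positive definite matrices need not be symmetric. The direction $p$ of [8] at $x\ge0$ is defined, with $z=x+p$ and $v=F(x)+F'(x)p$, by

$$\begin{cases}z_i=0,&\text{if }F_i(x)>0,\\ z_i\ge0,\ v_i\ge0,\ z_iv_i=0,&\text{if }F_i(x)\le0.\end{cases} \tag{2.1}$$

This system has a unique solution when $F'(x)$ is positive definite. We call $z$ the *trial point* at $x$.

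**Algorithm 1.** Take $x^0\in R^n_+$ and set $k=0$.

*Step 1.* Compute the trial point $z^{k+1}=x^k+p^k$ from (2.1) at $x^k$.

*Step 2.* Choose any $\lambda_k\in(0,1]$.

*Step 3.* Set $x^{k+1}=x^k+\lambda_kp^k$, increase $k$ by one and return to Step 1.

The method of [8] is a special case, for all values of its parameters.

**Assumption (A).** $F(x)=Mx+q$ and $\|I-M\|\le\delta$, where $0<\delta<1$.

We always write $\kappa=(1-\delta^2)^{-1/2}$. Multiplying $F$ by a positive number changes neither $x^*$ nor the trial points. So let $\mathcal L(\delta)$ consist of the positive multiples of the mappings that satisfy (A) and have $x^*\ne0$, in all dimensions. If

$$u^TMu\ge\mu\|u\|^2\quad\forall u,\qquad \|M\|\le\kappa\mu \tag{2.2}$$

for some $\mu>0$, then $M/(\kappa^2\mu)$ satisfies (A).

We will use the following identity, valid for real or complex vectors:

$$\|(1-\delta^2)u-v\|^2-\delta^2\|v\|^2=(1-\delta^2)\big(\|u-v\|^2-\delta^2\|u\|^2\big). \tag{2.3}$$

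Taking $v=(1-\delta^2)N^{-1}u$ shows that

$$\|I-N\|\le\delta\quad\Longrightarrow\quad\|I-(1-\delta^2)N^{-1}\|\le\delta. \tag{2.4}$$

Call $z\ge0$ *complementary* if $z_iF_i(z)=0$ for all $i$. For affine $F$ we have $v=F(z)$ in (2.1), so trial points are complementary. Under (A), the map $T(x)=(x-F(x))_+$ is a contraction with factor $\delta$ and fixed point $x^*$.

**Proposition 2.1.** *Let (A) hold, let $z$ be complementary and let $a=F(z)_-$. Then $T(z)=z+a$, $\|z-x^*\|\le\|a\|/(1-\delta)$, and*

$$\kappa^{-2}\|z-x^*\|^2+\|a\|^2\le-2(x^*)^TF(z). \tag{2.5}$$

*In particular, $\|a\|\le2\|x^*\|$ and $\|z-x^*\|\le\kappa\|x^*\|$.*

*Proof.* The formula for $T(z)$ holds componentwise, and it gives $\|z-x^*\|\le\|a\|+\delta\|z-x^*\|$.

Put $u=z-x^*$ and $v=F(z)-F(x^*)$. The inequality $\|u-v\|\le\delta\|u\|$ reads $\kappa^{-2}\|u\|^2+\|v\|^2\le2u^Tv$. Since $F(x^*)\ge0$, we have $\|a\|\le\|v\|$ and

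$$u^Tv=-(x^*)^TF(z)-z^TF(x^*)\le-(x^*)^TF(z).$$

This proves (2.5). Its right side is at most $2\|x^*\|\|a\|$, which gives the last two claims. Q.E.D.

The worst-case error with the best step sizes is

$$E_k(\delta)=\sup_{F\in\mathcal L(\delta),\ x^0\ge0}\ \ \inf_{\lambda_0,\lambda_1,\dots}\ \ \min_{1\le j\le k}\frac{\|z^j-x^*\|}{\|x^*\|}.$$

Equation (1.2) says that the mean of $|\tau^{-1}-e^{\mathrm i\omega}|$ equals $1/\delta$. This mean exceeds $1/\tau$, and it decreases strictly from $\infty$ to $4/\pi$ as $\tau$ increases from 0 to 1. Hence for $\delta<\pi/4$ there is exactly one root $\tau\in(0,1)$, and $\tau>\delta$.

**Theorem 2.2.** *Let $k\ge1$.*

(i) *If $0<\delta<\pi/4$ and $\tau$ is the root of (1.2), then, with $C$ depending only on $\delta$,*
$$\sqrt{1-\tau^2}\,\tau^k\le E_k(\delta)\le C\tau^k .$$

(ii) *If $\pi/4\le\delta<1$, then*
$$\frac{\pi}{2\sqrt{k+3}}\le E_k(\delta)\le\frac{\kappa}{\sqrt k}.$$

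(iii) *If $\kappa\ge\sqrt{1+\pi^2/4}=1.862\ldots$, then*
$$\frac{\kappa}{\sqrt{k+3}}\le E_k(\delta)\le\frac{\kappa}{\sqrt k},$$
*and this remains true when the supremum is restricted to matrices satisfying (2.2).*

In case (iii), the least $k$ with $E_k(\delta)\le\varepsilon$ therefore lies between $\kappa^2/\varepsilon^2-3$ and $\lceil\kappa^2/\varepsilon^2\rceil$.

## 3. Upper Bounds

We write $a^j=F(z^j)_-$. The first bound holds for every $\delta<1$.

**Theorem 3.1.** *Let (A) hold and let $\lambda_k=1/(k+1)$. Then for every $x^0\ge0$ and $k\ge1$,*

$$\sum_{j=1}^k\|z^j-x^*\|^2\le\kappa^2\|x^*\|^2,\qquad\|x^k-x^*\|\le\frac{\kappa\|x^*\|}{\sqrt k}. \tag{3.1}$$

*Proof.* The point $x^k$ is the average of $z^1,\dots,z^k$, so $W^k:=kF(x^k)=\sum_{j=1}^kF(z^j)$.

If $W_i^k\le0$, then $F_i(z^{k+1})\ge0$ by (2.1), and so $(W_i^{k+1})_-\le(W_i^k)_-$. If $W_i^k>0$, then $(W_i^{k+1})_-\le a_i^{k+1}$. By induction,

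$$\|W^k_-\|^2\le A:=\sum_{j=1}^k\|a^j\|^2.$$

Summing (2.5), we get

$$\kappa^{-2}\sum_{j=1}^k\|z^j-x^*\|^2\le-2(x^*)^TW^k-A\le2\|x^*\|\sqrt A-A\le\|x^*\|^2.$$

The bound for $x^k$ follows by convexity. Q.E.D.

The next lemma supplies both the weight for the linear upper bound and the matrix for the lower bound. For $0<\tau<1$ and $|\zeta|=1$, define

$$w(\zeta)=|\zeta-\tau|=\sum_{l\in Z}c_l\zeta^l,\qquad h(\zeta)=\frac{\zeta-\tau}{|\zeta-\tau|}=\sum_{l\in Z}h_l\zeta^l.$$

In this notation (1.2) is $\delta c_0=\tau$.

**Lemma 3.2.** *The coefficients are real, and*

(a) *$h_l>0$ for $l\ge1$, and $h_l<0$ for $l\le0$;*

(b) *$c_l=h_{l+1}-\tau h_l$ for all $l$, and $c_l=c_{-l}<0$ for $l\ne0$;*

(c) *$\sum_l c_l\tau^{-l}=0$, with absolute convergence.*

*Proof.* We have $(1-t)^{-1/2}=\sum_{j\ge0}\beta_jt^j$, where $\beta_j=\frac1\pi\int_0^1s^j[s(1-s)]^{-1/2}ds$. So the $l$-th coefficient of $1/w=(1-\tau\zeta)^{-1/2}(1-\tau\bar\zeta)^{-1/2}$ is given by the classical formula

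$$g_l=\sum_{j\ge0}\beta_j\beta_{j+|l|}\tau^{2j+|l|}=\int_0^1(\tau s)^{|l|}d\sigma,\qquad d\sigma=\frac{ds}{\pi\sqrt{s(1-s)(1-\tau^2s)}}.$$

From $h_l=g_{l-1}-\tau g_l$ we obtain

$$h_l=\int_0^1(\tau s)^{l-1}(1-\tau^2s)\,d\sigma\quad(l\ge1),\qquad h_l=-\tau\int_0^1(\tau s)^{|l|}(1-s)\,d\sigma\quad(l\le0).$$

This proves (a) and shows that $h_{l+1}<\tau h_l$ for $l\ge1$. Since $w=(\bar\zeta-\tau)h$ and $w(\bar\zeta)=w(\zeta)$, (b) follows. Finally,

$$\sum_{|l|\le J}c_l\tau^{-l}=\tau^{-J}h_{J+1}-\tau^{J+1}h_{-J}\to0$$

by dominated convergence. All terms but one are negative, so the series converges absolutely. Q.E.D.

**Theorem 3.3.** *Let (A) hold with $\delta<\pi/4$, let $\tau$ be the root of (1.2), and let $\lambda_k\equiv1$. Then for every $x^0\ge0$ and $k\ge1$,*

$$\|z^k-x^*\|\le C\tau^k\|x^*\|,\qquad C=\frac{2}{\delta(1-\delta)|h_{-1}|\sqrt{1-\tau}}. \tag{3.2}$$

*Proof.* Here $x^j=z^j$ for $j\ge1$. If $j\ge2$ and $a_i^j>0$, then (2.1) forces $F_i(z^{j-1})>0$, and hence $z_i^{j-1}=z_i^j=a_i^{j-1}=0$. Thus

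$$(a^j)^T(z^{j-1}-z^j)=0,\qquad(a^j)^Ta^{j-1}=0\qquad(j\ge2). \tag{3.3}$$

Fix $k$. Put $u^j=z^j-x^*$ for $1\le j\le k$, and redefine $u^j=a^j=0$ for all other integers $j$. Then $T(x^*+u^j)=x^*+u^j+a^j$ for every $j$, so

$$\|(u^i+a^i)-(u^j+a^j)\|\le\delta\|u^i-u^j\|\qquad\forall i,j\in Z. \tag{3.4}$$

For a finitely supported sequence of real vectors $s^j$, let $\hat s(\zeta)=\sum_j\tau^{-j}s^j\zeta^j$. Let $\int$ denote the mean over the unit circle. By Lemma 3.2, the symmetric array $c_{i-j}\tau^{-i-j}$ has negative off-diagonal entries and zero row sums. Therefore

$$\int w\|\hat s\|^2=\sum_{i,j}c_{i-j}\tau^{-i-j}(s^i)^Ts^j=\sum_{i<j}|c_{i-j}|\tau^{-i-j}\|s^i-s^j\|^2. \tag{3.5}$$

By (3.4) and (3.5), $\int w\|\hat u+\hat a\|^2\le\delta^2\int w\|\hat u\|^2$.

Put $y^j=(1-\delta^2)u^j+a^j$ and $A=\sum_j\tau^{-2j}\|a^j\|^2$. Applying (2.3) to $\hat u$ and $-\hat a$ gives the first inequality in

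$$\int w\|\hat y\|^2\le\delta^2\int w\|\hat a\|^2\le\delta^2c_0A=\delta\tau A. \tag{3.6}$$

The second follows from the middle expression in (3.5), because $(a^i)^Ta^j\ge0$.

Next, let $\langle y,a\rangle=\sum_iy_i\bar a_i$. From (3.3) and $(a^1)^Tz^1=0$ we get

$$\int(\zeta-\tau)\langle\hat y,\hat a\rangle=\sum_{j=1}^k\tau^{1-2j}(a^j)^T(y^{j-1}-y^j)=-\tau A+\frac{1-\delta^2}{\tau}(a^1)^Tx^*. \tag{3.7}$$

We now expand $\int w\|\hat y+\delta\bar h\hat a\|^2$, using $|h|=1$ and $wh=\zeta-\tau$. By (3.6), the two square terms contribute at most $2\delta\tau A$. The cross term is $2\delta$ times (3.7). The terms in $A$ cancel, and

$$\int w\|\hat y+\delta\bar h\hat a\|^2\le\frac{2\delta(1-\delta^2)}{\tau}(a^1)^Tx^*\le4\|x^*\|^2. \tag{3.8}$$

The last step uses $\delta<\tau$ and $\|a^1\|\le2\|x^*\|$.

The coefficient of $\zeta^{k+1}$ in $\hat y+\delta\bar h\hat a$ is $\delta\sum_{j=1}^kh_{j-k-1}\tau^{-j}a^j$. Every term is a nonpositive vector by Lemma 3.2(a), so its norm is at least $\delta|h_{-1}|\tau^{-k}\|a^k\|$. Since $w\ge1-\tau$, Bessel's inequality and (3.8) give

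$$\sqrt{1-\tau}\,\delta|h_{-1}|\tau^{-k}\|a^k\|\le2\|x^*\|.$$

Proposition 2.1 now yields (3.2). Q.E.D.

The argument of Theorem 3.1 also applies to nonlinear problems.

**Theorem 3.4.** *Suppose that on $R^n_+$ we have $u^TF'(x)u\ge\mu\|u\|^2$ with $\mu>0$, $\|F'(x)\|\le L$, and $F'$ is Lipschitz continuous with constant $H$. Let $\|x^0\|\le D$ and $\|F(0)\|\le D$. There are $k_0$ and $C$, depending only on $\mu,L,H,D$, such that the steps $\lambda_k=1/(k+k_0+1)$ give*

$$\sum_{k\ge0}\big(\|x^k-x^*\|^2+\|z^{k+1}-x^*\|^2\big)\le C.$$

*Proof.* Let $f(x)=x^TF(x)$ and $G=(1+L)D^2$, so that $f(x^0)\le G$. Since $f(x)\ge\mu\|x\|^2-D\|x\|$, the set $\{x\ge0:f(x)\le G\}$ lies in a ball $\|x\|\le\Delta$ determined by $\mu,L,D$. This set contains $x^*$. Choose $k_0\ge1$ with $\lambda_0(\Delta H+2L)\le\mu/2$.

By (2.1), $z^Tv=0$, that is, $x^TF'(x)p+p^TF(x)=-f(x)-p^TF'(x)p$. Hence, for $\|x\|\le\Delta$ and $0<\lambda\le\lambda_0$,

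$$f(x+\lambda p)\le(1-\lambda)f(x)-\lambda\mu\|p\|^2+\lambda^2\Big(\frac{\Delta H}2+L\Big)\|p\|^2\le(1-\lambda)f(x)-\frac{\lambda\mu}2\|p\|^2.$$

Put $S_k=\sum_{j<k}\|p^j\|^2$. By induction, $f(x^k)\le G$ and

$$(k+k_0)f(x^k)\le k_0G-\frac\mu2S_k. \tag{3.9}$$

Put $W^k=(k+k_0)F(x^k)$ and $v^k=F(x^k)+F'(x^k)p^k$. Then $\|W^{k+1}-W^k-v^k\|\le\frac12H\lambda_0\|p^k\|^2$. If $W^k_i\le0$, then $v_i^k\ge0$. Otherwise $W_i^k+v_i^k\ge(F'(x^k)p^k)_i$. Thus

$$\|(W^k+v^k)_-\|^2\le\|W^k_-\|^2+L^2\|p^k\|^2.$$

Induction and the triangle inequality give

$$\|W_-^k\|\le\|W^0\|+L\sqrt{S_k}+\tfrac12H\lambda_0S_k. \tag{3.10}$$

Monotonicity gives $f(x)\ge(x^*)^TF(x)\ge-\Delta\|F(x)_-\|$ for $x\ge0$. Combining this with (3.9) and (3.10), we get

$$\frac\mu4S_k\le k_0G+\Delta k_0(1+L)D+\Delta L\sqrt{S_k}.$$

So $S_k$ is bounded in terms of $\mu,L,H,D$.

Finally, (2.1) implies $\|\min\{x,F(x)\}\|\le(1+L)\|p\|$. The standard error bound $\|x-x^*\|\le\frac{1+L}{\mu}\|\min\{x,F(x)\}\|$ for $\mu$-strongly monotone, $L$-Lipschitz mappings [12] completes the proof. Q.E.D.

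## 4. Lower Bounds

In the examples below, a step that frees one variable always causes the next one to be set to zero.

**Lemma 4.1.** *Let $k\ge1$ and $\tau>0$. Let $N$ be a positive definite matrix whose index set contains $0,1,\dots,k+1$. Suppose that $N_{ij}=\nu_{i-j}$ for $0\le i,j\le k+1$, where*

$$\nu_1=\tau\nu_0,\qquad\nu_l<\tau^l\nu_0\quad(l\ne0,1). \tag{4.1}$$

*For every index $i$, let $\bar x_i=\max_{0\le j\le k}(\tau^jN_{ij}/\nu_0)_+$, and let*

$$\varepsilon<\min_{1\le j\le k}\frac{\tau^j\|Ne_j\|}{\nu_0\|\bar x\|}.$$

*Then there are $x^*\ge0$, $x^*\neq0$, and a complementary $x^0$ such that, for $F(x)=N^{-1}(x-x^*)$ and all step sizes,*

$$\|z^j-x^*\|>\varepsilon\|x^*\|\qquad(1\le j\le k).$$

*Proof.* For small $b>0$, put $d=\nu_0-b\nu_{-1}$ and $t=(\nu_1-b\nu_0)/d$. For $0\le j\le k$, define

$$v^j=\frac{t^j}{d}(be_{j+1}-e_j),\qquad x_i^*=\max_{0\le j\le k}\big((Nv^j)_i\big)_-,\qquad y^j=x^*+Nv^j. \tag{4.2}$$

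Then $y^j\ge0$ and $F(y^j)=v^j$. For $0\le i\le k+1$,

$$-(Nv^j)_i=t^j(\nu_{i-j}-b\nu_{i-j-1})/d.$$

This equals $t^i$ for $i=j,j+1$. For the other $i$, it is less than $t^i$ when $b$ is small, by (4.1). Hence $x_i^*=t^i$ for $0\le i\le k+1$, and

$$y^j_j=y^j_{j+1}=0. \tag{4.3}$$

For $1\le m\le k$, say that $x$ is at *stage* $m$ if $F_i(x)\le0$ for $0\le i<m$, $F_m(x)>0$, $F_{m+1}(x)\ge0$, and all other components of $F(x)$ vanish.

At such a point, the set $\{i:F_i(x)>0\}$ is $\{m\}$ or $\{m,m+1\}$. In both cases $y^m$ satisfies (2.1), by (4.2) and (4.3). So $y^m$ is the trial point.

Let $x^+=(1-\lambda)x+\lambda y^m$ with $0<\lambda\le1$. Then $F_{m+1}(x^+)>0$, and $F_i(x^+)=(1-\lambda)F_i(x)$ for $i\ne m,m+1$. So for $m<k$, the point $x^+$ is at stage $m$ if $F_m(x^+)>0$, and at stage $m+1$ otherwise.

The point $x^0=y^0$ is at stage 1. Therefore $z^1,\dots,z^k$ all belong to $\{y^1,\dots,y^k\}$. As $b\to0$, we have $x^*\to\bar x$ and $y^j-x^*\to-\tau^jNe_j/\nu_0$, which proves the claim. Q.E.D.

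Recall that if $f_l$ are the Fourier coefficients of $f$, then every finite matrix $(f_{i-j})$ has norm at most $\sup|f|$.

*Proof of Theorem 2.2.* The upper bounds follow from Theorems 3.1 and 3.3. For the lower bounds we apply Lemma 4.1 three times. Note that $\bar x_i=\tau^i$ for $0\le i\le k+1$.

(i) Let $N=I+\delta(h_{i-j})_{0\le i,j\le k+1}$. Since $|h|=1$, we have $\|I-N\|\le\delta$. So $N$ is positive definite, and $F\in\mathcal L(\delta)$ by (2.4). Lemma 3.2 gives

$$\nu_1-\tau\nu_0=\delta(h_1-\tau h_0)-\tau=\delta c_0-\tau=0.$$

It also gives $\nu_l<0$ for $l<0$ and $\nu_{l+1}<\tau\nu_l$ for $l\ge1$. Thus (4.1) holds. The bound follows from $\|Ne_j\|\ge\nu_0$ and $\|\bar x\|^2<1/(1-\tau^2)$.

(ii) For large $J$, let

$$N=I+\frac12\Big(\frac1{2(i-j)-1}\Big)_{-J\le i,j\le J}.$$

The Fourier coefficients of $\mathrm ie^{\mathrm i\omega/2}$ on $(0,2\pi)$ are $2/(\pi(2l-1))$. Hence $\|I-N\|\le\pi/4$, which is a form of Hilbert's inequality, and $F\in\mathcal L(\pi/4)\subset\mathcal L(\delta)$.

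Here $\nu_0=1/2$, and $\nu_l/\nu_0=1/(2l-1)$ for $l\ne0$. So (4.1) holds with $\tau=1$. Moreover,

$$\bar x_i=0\ \ (i<0),\qquad\bar x_i=1\ \ (0\le i\le k+1),\qquad\bar x_{k+l}\le1/l\ \ (l\ge2). \tag{4.4}$$

Therefore $\|\bar x\|^2\le k+1+\pi^2/6<k+3$. For each fixed $j$, we have $\|Ne_j\|^2/\nu_0^2\to\sum_{l\in Z}(2l-1)^{-2}=\pi^2/4$ as $J\to\infty$. This gives the bound.

(iii) For $-J\le i,j\le J$, let $K_{ij}=1/(i-j)$ if $i-j$ is odd, and $K_{ij}=0$ otherwise. These are the Fourier coefficients of $\frac{\pi\mathrm i}2\operatorname{sign}\omega$ on $(-\pi,\pi)$. So $K$ is skew-symmetric and $\|K\|\le\pi/2$. Define

$$B=\big((\kappa^2-1)I+K^2\big)^{1/2},\qquad S=\begin{pmatrix}K&B\\-B&-K\end{pmatrix},\qquad N=I+S.$$

The matrix $B$ is symmetric, commutes with $K$, and has eigenvalues at least $\beta=(\kappa^2-1-\pi^2/4)^{1/2}$. Hence $S^T=-S$ and $S^2=-(\kappa^2-1)I$. It follows that $\|Ne_j\|=\kappa$, and that $M=N^{-1}=\kappa^{-2}(I-S)$ satisfies (2.2) with $\mu=\kappa^{-2}$.

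Take the indices $0,\dots,k+1$ in the first block. Then $\nu_0=\nu_1=1$, and (4.1) holds with $\tau=1$. The first block of $\bar x$ satisfies (4.4). The second block of $Ne_j$ is $-Be_j$, and

$$\|(-Be_j)_+\|^2\le\|(B-\beta I)e_j\|^2\le e_j^T(B^2-\beta^2I)e_j=\frac{\pi^2}4-\|Ke_j\|^2.$$

For $0\le j\le k$, the right side tends to 0 as $J\to\infty$. So the second block of $\bar x$ tends to zero in norm, and $\|\bar x\|^2<k+3$ for large $J$. Q.E.D.

The constant $\pi/4$ is also sharp for the convergence of the undamped method on a fixed problem.

**Proposition 4.2.** *For every $\delta\in(\pi/4,1)$, Algorithm 1 with $\lambda_k\equiv1$ cycles for some $F\in\mathcal L(\delta)$ and some $x^0$.*

*Proof.* Choose $n\ge3$ with $\delta_n=\frac n2\tan\frac\pi{2n}<\delta$. Let $U=(U_{i-j})$ be the circulant matrix of order $n$ with

$$U_l=\frac1n\sum_{j=1}^{n-1}\mathrm ie^{\mathrm i\pi j/n}e^{-2\pi\mathrm ijl/n}=\frac1n\cot\frac{\pi(2l-1)}{2n}.$$

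Its eigenvalues have modulus 0 or 1, so $\|U\|\le1$.

Let $N=I+\delta'U$. For $\delta'=\delta_n$, its entries satisfy $\nu_0=\nu_1=1/2>\nu_l$ for $2\le l<n$. For slightly larger $\delta'\le\delta$, the number $b=(\nu_1-\nu_0)/(\nu_0-\nu_{-1})$ is small and positive, and it gives $t=1$ in (4.2).

Use (4.2) for all $j$ modulo $n$, with $F(x)=N^{-1}(x-x^*)$. Then $F\in\mathcal L(\delta)$ by (2.4), and (4.3) holds as before. The trial point at $y^j$ is $y^{j+1}$ for every $j$. Q.E.D.

Theorem 2.2 concerns trial points. The iterates are averages of trial points and $x^0$, so they might be much more accurate. The next theorem shows that no exponent larger than $1/2$ is valid for them for all $\delta<1$.

**Theorem 4.3.** *For every $\gamma>1/2$ there are $\delta<1$ and $c>0$ with the following property. For each $k\ge1$ there are $F\in\mathcal L(\delta)$ and a complementary $x^0$ such that all step sizes give*

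$$\|x^k-x^*\|\ge c(k+1)^{-\gamma}\|x^*\|.$$

*Proof.* Choose $s>1$ so large that $Q=(4s-2)/(s+2)\ge2^{1/\gamma}$.

We index the variables by a tree with root 0. It has a main path $0,1,\dots,k+1$, and from each node $j\le k$ hangs a side path $(j,0),\dots,(j,k)$. All leaves have depth at least $k+1$. Set $x_j^*=1$ and $x^*_{(j,l)}=2^{-l}$, so that $\|x^*\|^2\le3(k+1)$. Let

$$N=I+s\sum_{i'\text{ child of }i}(e_{i'}e_i^T-e_ie_{i'}^T),\qquad F(x)=N^{-1}(x-x^*).$$

The matrix $N-I$ is skew-symmetric with norm at most $3s$. Hence $\|Nv\|^2=\|v\|^2+\|Nv-v\|^2$ for all $v$, and (A) holds with $\delta=3s/\sqrt{1+9s^2}$.

For a node $i$ that is not a leaf, put $v^i=x_i^*\big(\beta_i\sum_{i'}e_{i'}-\alpha_ie_i\big)$, where $i'$ runs over the children of $i$. The pair $(\alpha_i,\beta_i)$ is

$$(\alpha',\beta')=\frac{(1+2s,\ s-1)}{1+2s^2}\ \text{ on the main path},\qquad(\alpha,\beta)=\frac{(1+s/2,\ s-1/2)}{1+s^2}\ \text{ on side paths}.$$

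Substitution shows that $Nv^i$ agrees with $-x^*$ at $i$ and its children. It is positive at the parent and grandchildren of $i$, and zero elsewhere.

Call a set $P$ of nodes a *front* if it meets each path from the root to a leaf exactly once. If $P$ contains no leaf, then $y(P)=x^*+N\sum_{i\in P}v^i$ is nonnegative and vanishes on $P$ and its children. Indeed, for distinct $i,i'\in P$, the vector $Nv^{i'}$ vanishes on the subtree of $i$.

Take $x^0=y(\{0\})$. We claim that for each $j\le k$ there are a front $P$ of depth at most $j+1$ and weights $\theta_i\ge0$ such that:

- $F(x^j)=\sum_i\theta_iv^i$;
- the weights vanish at leaves and below $P$, and sum to 1 along each path from the root to a leaf;
- $F_i(x^j)>0$ on $P$, and $F_i(x^j)\le0$ above $P$.

For $j=0$, take the children of the root as $P$. Suppose the claim holds for some $j<k$. Then $\{i:F_i(x^j)>0\}$ consists of $P$ and some of its children, so the trial point is $y(P)$. The step replaces $\theta$ by $(1-\lambda_j)\theta+\lambda_j\sum_{i\in P}e_i$, which makes $F$ positive at all children of $P$. Replace each $i\in P$ with $F_i(x^{j+1})\le0$ by its children. This gives the new front and proves the claim.

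Now consider the weights of $x^k$, and fix $j\le k$ on the main path. Put $\Theta_j=\theta_j+\dots+\theta_k$ and $t_l=\theta_{(j,l)}$, so that $\sum_{l\ge0}t_l=\Theta_j-\theta_j$. Put also $t_{-1}=\eta\theta_j$, where $\eta=\beta'/(2\beta)\in(0,1)$. Since $Q=2\beta/\alpha$,

$$F_{(j,l)}(x^k)=2^{-l}\alpha\,(Qt_{l-1}-t_l)\qquad(0\le l\le k). \tag{4.5}$$

Let $m\ge0$ be least such that $t_l=0$ for all $l\ge m$. The nodes $(j,l)$ with $l\le m-2$ lie above the front, so $t_l\ge Qt_{l-1}$ for them. If $m\ge1$, this gives $Q^{m-1}t_{-1}\le1$, and hence

$$2^{m-1}t_{-1}^\gamma\le1.$$

The last inequality is also true for $m=0$.

Let $f_j=\max_l|F_{(j,l)}(x^k)|$. By (4.5),

$$\eta(Q-1)\Theta_j\le\sum_{l=0}^m(Qt_{l-1}-t_l)\le2^{m+1}f_j/\alpha.$$

Thus $f_j\ge c_1\theta_j^\gamma\Theta_j$, where $c_1=\alpha\eta^{1+\gamma}(Q-1)/4$.

The nodes $j$ with $\Theta_j\ge1/2$ have total weight at least $1/2$. Summing over them and using the convexity of $\theta^{2\gamma}$, we get

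$$\|x^k-x^*\|^2\ge\|F(x^k)\|^2\ge\sum_jf_j^2\ge c_1^24^{-1-\gamma}(k+1)^{1-2\gamma}.$$

Together with $\|x^*\|^2\le3(k+1)$, this proves the theorem. Q.E.D.

For nonlinear mappings there is no analogue of the range $\delta<\pi/4$, and the order $k^{-1/2}$ implied by Theorem 3.4 is optimal.

**Theorem 4.4.** *Let $0<\eta<1$, $k\ge1$ and $n=k+1$. There is a $C^\infty$ mapping $F:R^n\to R^n$ such that $\|I-F'(x)\|\le\eta$ everywhere, $F'$ has Lipschitz constant $\eta$, and $\|F(0)\|\le\|x^*\|=1$. Moreover, there is $x^0\ge0$ with $\|x^0\|\le1$ such that all step sizes give*

$$\|z^j-x^*\|\ge\frac1{\sqrt{k+1}}\qquad(1\le j\le k).$$

*Proof.* Let $\alpha=n^{-1/2}$. Take a smooth function $\psi$ that is positive on $(-\infty,\alpha)$ and zero on $[\alpha,\infty)$, with $\psi\le\alpha$ and $|\psi'|,|\psi''|\le\eta$. Define

$$F_1(x)=x_1-\alpha,\qquad F_i(x)=x_i-\alpha+\psi(x_{i-1})\quad(i\ge2).$$

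Then $x^*=(\alpha,\dots,\alpha)^T$ and the stated bounds hold. Let $x^0=x^*-\alpha e_1$.

Suppose that $j<k$, $x^j_{j+1}<\alpha$, and $x_i^j=\alpha$ for $i>j+1$, as is true for $j=0$. Then $F_{j+2}(x^j)>0$, so $z^{j+1}_{j+2}=0$. For $i>j+2$ we have $F_i(x^j)=0$ and $\nabla F_i(x^j)=e_i$, so (2.1) gives $p_i^j=0$. Thus $x^{j+1}$ has the same form, with $j+1$ in place of $j$. Each of $z^1,\dots,z^k$ therefore has a zero component. Q.E.D.

**Remark 1.** The affine examples can be started from the origin, at the cost of increasing $\delta$ by an arbitrarily small $\eta>0$. Let $F$ satisfy (A), and let $x^0\ne0$ be complementary. Put $\xi^*=2\|x^0\|/\eta$ and

$$\tilde F(\xi,x)=\big(\xi-\xi^*,\ F(x+(1-\xi/\xi^*)x^0)\big).$$

Its matrix is within $\delta+\eta$ of the identity. Starting from $(0,0)$, we always have $\xi\le\xi^*$. The vector $x+(1-\xi/\xi^*)x^0$ follows the original iterates, and the trial points are $(\xi^*,z^j)$. By Proposition 2.1, $\|x^0\|\le(1+\kappa)\|x^*\|$. So the relative errors change by a factor that is bounded independently of $k$.

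**Remark 2.** Two quantities are not determined here. For $\pi/4\le\delta<\pi/\sqrt{\pi^2+4}$, the leading constants in Theorem 2.2(ii) differ by a factor of less than $1.19$. Also, Theorem 4.3 does not identify the best exponent for the iterates at a fixed $\delta$.

## 5. Numerical Values and an Example

The left side of (1.2) equals $\sum_{j\ge0}\binom{1/2}{j}^2\tau^{2j}$. Table 1 is obtained from this series. It gives the value of $\delta$ at which the best worst-case factor is $\tau$.

**Table 1.**

| $\tau$ | 0.2 | 0.4 | 0.6 | 0.8 | 0.9 | $\to1$ |
|---|---|---|---|---|---|---|
| $\delta$ | 0.198 | 0.384 | 0.549 | 0.685 | 0.740 | 0.785 |

**Problem 1.** The mechanism of Lemma 4.1 can be checked by hand on the following problem. Let $N$ be the tridiagonal matrix, indexed by $0,\dots,n-1$, with 1 on the diagonal, 2 below it and $-2$ above it. Let $x^*=(1,\dots,1)^T$ and $F(x)=N^{-1}(x-x^*)$. Assumption (A) holds with $\delta=4/\sqrt{17}$ for every $n$. For $0\le j\le n-2$, the point

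$$y^j=\Big(1,\dots,1,\frac{11}5,0,0,\frac75,1,\dots,1\Big)^T,$$

with zeros in positions $j$ and $j+1$ and truncated at the ends, satisfies $F(y^j)=(e_{j+1}-3e_j)/5$. Starting from $y^0$, the first $n-2$ trial points are among the $y^j$, whatever the step sizes. Each of them has an error of at least 1 in the maximum norm.
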